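# The Limits of Confidence Enlargement in Misspecified Gaussian Process Bandit Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimistic Gaussian process (GP) bandit algorithms can be protected against model misspecification by widening their confidence bounds. The EC-GP-UCB algorithm of Bogunovic and Krause does so with an enlargement of order $\epsilon\sqrt t$. Under a universal kernel, every continuous function is misspecified by an arbitrarily small $\epsilon$, which suggests that a slower enlargement would give vanishing average regret on all of them. We show that this is false. For the squared exponential kernel, for Matérn kernels with $\nu>1$, and for every $b<1/2$, we construct a convex planar domain and an arbitrarily small Hölder function on which confidence parameters of order $t^b$ incur linear regret with high probability. The exponent $1/2$ is therefore the exact threshold for the upper confidence bounds to be asymptotically valid. For Matérn kernels, we give a single domain on which every regular confidence schedule fails. We also show that standard GP-UCB fails on an interval.

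## 1 Introduction

Kernelized bandit methods optimize an unknown function from noisy evaluations by modeling it in a Reproducing Kernel Hilbert Space (RKHS). The best known of them, GP-UCB [2, 3], queries a maximizer of the posterior mean plus $\beta_t$ posterior standard deviations. Its guarantees require the objective to lie in the RKHS, which is a strong smoothness assumption.

Bogunovic and Krause [1] ask only that the objective be uniformly $\epsilon$-close to a function of RKHS norm at most $B$. Their EC-GP-UCB algorithm adds a term of order $\epsilon\sqrt t$ to $\beta_t$ and pays additional regret $O(\epsilon T\sqrt{\gamma_T})$, where $\gamma_T$ is the maximum information gain. They explain where the analysis breaks without this term, but give no instance on which the algorithm itself then fails. Their $\Omega(\epsilon T)$ lower bound hides the optimum at a single point of discontinuity.

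For continuous objectives, there seems to be room for improvement. As noted in [1], with a universal kernel one can take $\epsilon$ arbitrarily small by increasing $B$. It is then natural to let $B$ grow and $\epsilon$ shrink over time, so that $\beta_t\to\infty$ while $\beta_t=o(\sqrt t)$, and to expect the linear term to disappear. There is no statistical obstacle: discretization gives sublinear regret on Hölder functions [13].

In this paper, we show that this improvement is impossible. The algorithm can stop exploring almost all of the domain, even though the posterior variance there stays bounded away from zero and $\beta_t$ grows almost like $\sqrt t$.

**Related work on GP bandits.** Camilleri et al. [4] handle misspecification through experimental design. Maran and Szepesvári [5] remove the factor $\sqrt{\gamma_T}$ for a class of kernels by splitting the domain, and keep a square-root enlargement in each cell. Berkenkamp et al. [6] expand the hypothesis class over time for RKHS objectives. Wang and Zhang [7] show that excessive optimism makes GP-UCB suboptimal in the realizable case. Our Proposition 1 uses the same over-exploration mechanism, whereas our main constructions concern under-exploration.

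The closest counterexample is due to Yarotsky [10], who shows that noise-free expected improvement with a Gaussian kernel can miss the optimum of a smooth function. See [8, 9] for positive results inside the RKHS. Like [10], we finish with the classical step of hiding a peak in an unvisited region. The mechanism there is a collapse of the posterior variance, which does not occur here.

**Related work on misspecified linear bandits.** Optimistic linear algorithms can have linear regret under misspecification [11], and errors can be amplified by the square root of the dimension [12]. In those examples, the objective is at positive distance from the model space. Ours lie in its uniform closure.

**Contributions.**

- We show that the exponent $1/2$ in the enlargement of EC-GP-UCB cannot be lowered, even when $B$ and $\epsilon$ are known and $\epsilon$ is arbitrarily small (Theorem 1).
- For Matérn kernels with $\nu>1$, we give one convex domain on which no regular schedule is no-regret for all Hölder functions (Theorem 2).
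- We show that GP-UCB with its standard parameters fails on $[-1,1]$ (Theorem 3).

## 2 Problem statement

A learner maximizes $f^*$ over a compact set $\mathcal D\subset\mathbb R^d$. In round $t$, it selects $x_t$ and observes $y_t=f^*(x_t)+\eta_t$, where the $\eta_t$ are independent and $\sigma$-sub-Gaussian. Our results hold for every such noise distribution. The regret is $R_T^*=\sum_{t\le T}(\max f^*-f^*(x_t))$.

The kernel $k$ is squared exponential (SE) or Matérn with smoothness $\nu$, and $k(x,x)=1$. Its lengthscale is one unless stated otherwise. For a fixed $\lambda>0$, let
$$\mu_t(x)=k_t(x)^\top(K_t+\lambda I)^{-1}Y_t,\qquad \sigma_t^2(x)=1-k_t(x)^\top(K_t+\lambda I)^{-1}k_t(x),$$
where $K_t=[k(x_i,x_j)]_{i,j\le t}$, $k_t(x)=[k(x_i,x)]_{i\le t}$ and $Y_t=[y_i]_{i\le t}$. We study the rule
$$x_{t+1}\in\arg\max_{x\in\mathcal D}U_t(x),\qquad U_t=\mu_t+\beta_{t+1}\sigma_t. \tag{1}$$

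A deterministic schedule $(\beta_t)$ is **$K$-regular** if, for all $t\ge1$,
$$K^{-1}\sqrt{\ln(t+1)}\le\beta_t\le\beta_{t+1}\le(1+K/t)\beta_t.$$
It is *regular* if this holds for some $K$. The main example is
$$\beta_t=B+\frac{\sigma}{\sqrt\lambda}\sqrt{2\ln(1/\delta)+2\gamma_{t-1}}+\frac{\epsilon\,t^b}{\sqrt\lambda},\qquad \gamma_t=\max_{x_1,\dots,x_t}\tfrac12\ln\det(I+K_t/\lambda), \tag{2}$$
with $B,\sigma>0$. For $b=1/2$ this is EC-GP-UCB with its parameter written in terms of $\gamma_t$. Without the last term it is GP-UCB.

Schedule (2) is regular, with $K$ independent of the domain, because $\gamma_t\ge\frac12\ln(1+t/\lambda)$ and, by submodularity, $\gamma_{t+1}\le(1+1/t)\gamma_t$. On subsets of a fixed cube, Janz et al. [14] prove that
$$\gamma_t=O\big(t^{d/(2\nu+d)}\big)\ \text{(Matérn)},\qquad \gamma_t=O\big((\ln t)^{d+1}(\ln\ln t)^{-d}\big)\ \text{(SE)}. \tag{3}$$

Finally, Lemmas 1 and 2 of [1] give the following. If $\|g\|_k\le B$ and $\|g-f^*\|_\infty\le\epsilon$, then with probability at least $1-\delta$, for all $t$ and $x$,
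$$|\mu_t(x)-g(x)|\le\Big(B+\frac{\sigma}{\sqrt\lambda}\sqrt{2\ln(1/\delta)+2\gamma_t}+\frac{\epsilon\sqrt t}{\sqrt\lambda}\Big)\sigma_t(x). \tag{4}$$

## 3 Lower bounds for enlarged confidence bounds

### 3.1 Enlargement below the square root

Suppose first that $\beta_t\ge c\sqrt t$ for some $c>0$. Since our kernels are universal, (3) and (4) imply that for every continuous $f^*$,
$$\liminf_{t\to\infty}\ \min_x\big(U_t(x)-f^*(x)\big)\ge0\quad\text{almost surely}.$$
Our first result shows that no smaller exponent has this property. It uses the convex, leaf-shaped domains
$$\mathcal D=\big\{h(v,\vartheta z):\ 0\le v\le1,\ |z|\le v-v^{1+\kappa}\big\}, \tag{5}$$
where $h,\vartheta,\kappa\in(0,1)$. Their tips are $p=(0,0)$ and $q=(h,0)$.

**Theorem 1.** *Let $k$ be SE, or Matérn with $\nu>1$. Fix $\lambda,\sigma,K,\epsilon>0$, $\delta\in(0,1)$, $0<b<1/2$ and $0<\alpha<1-2b$. There is a domain (5) with the following property. For every $K$-regular schedule with $\beta_t\le Kt^b$ and every tie-breaking rule, there is an $\alpha$-Hölder function $f^*$ with $\max f^*=\|f^*\|_\infty=\epsilon$ such that, with probability at least $1-\delta$,*
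$$x_t\to p,\qquad \max_xU_t(x)\to0,\qquad R_T^*/T\to\epsilon.$$

The function does not depend on the horizon. It is $\epsilon$-close to zero, so it satisfies the assumption of [1] for every $B$. The theorem applies to (2) for every $b<1/2$, run with the correct $B$ and $\epsilon$.

### 3.2 Arbitrary regular schedules

Faster schedules avoid this failure, but explore too much.

**Proposition 1.** *Let $\mathcal D$ be any domain (5), and let the schedule be regular. Suppose that either*

1. *$k$ is Matérn with $\nu>1$, and $\beta_T\ge T^b$ infinitely often for some $b>\nu/(2\nu+2)$; or*
2. *$k$ is SE and $\inf_t\beta_t/\sqrt t>0$.*

*Then some $f^*$ with $\|f^*\|_k\le1$ has $\limsup_TR_T^*/T>0$ almost surely.*

Hence no exponent $b$ makes (2) no-regret on all convex domains and Hölder functions. For Matérn kernels the two failure ranges overlap, which gives a stronger conclusion.

**Theorem 2.** *Let $k$ be Matérn with $\nu>1$, let $\lambda>0$, and let $0<\alpha<1/(\nu+1)$. There is a domain (5) with the following property. For every regular schedule and every $\delta\in(0,1)$, there is an $\alpha$-Hölder $f^*$ on which rule (1), started at $x_1=q$, satisfies $\limsup_TR_T^*/T>0$ with probability at least $1-\delta$.*

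All points tie in the first round, so (1) permits $x_1=q$. The schedule may be chosen with knowledge of the kernel, the domain and $\alpha$.

### 3.3 Standard GP-UCB on an interval

Special geometry is not needed for the failure itself.

**Theorem 3.** *Let $\mathcal D=[-1,1]$, and let $k$ be SE, or Matérn with $\nu>4$, with lengthscale $\ell$. Fix $\lambda,\sigma,K,\epsilon>0$ and $\delta\in(0,1)$. The following holds for all sufficiently large $\ell$, every $K$-regular schedule with $\beta_t\le Kt^{1/8}$, and every tie-breaking rule. There is an $f^*$ with $\|f^*\|_\infty=\epsilon$, obtained from*
$$f_0(x)=-\epsilon(1-x^2)^{1/3}$$
*by adding one smooth interior bump, such that $|x_t|\to1$ and $R_T^*/T\to\epsilon$ with probability at least $1-\delta$.*

By (3), this includes the standard GP-UCB schedule.

The three theorems share one mechanism. The algorithm spends most rounds at one or two boundary points, near which the objective has a cusp. Given the values at these points, the remaining uncertainty is almost perfectly correlated across the domain.

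A query at small depth $s$ lowers the mean of this common component by about $s^{1+\alpha}$, but reduces its variance by only about $s^2$. Such queries let the mean fall as fast as $\beta_t$ grows while the variance barely changes. Strict convexity of the norm then makes the upper confidence bound recover first near the boundary points, so the next corrective query is again shallow.

## 4 Conclusion

We have shown that the square-root enlargement of [1] has the smallest exponent that keeps the confidence bounds asymptotically valid. For Matérn kernels with $\nu>1$, no regular schedule makes the optimistic approach no-regret on all continuous functions.

These are lower bounds for rule (1) with fixed hyperparameters, and they are consistent with the upper bounds of [1]. Our domains are small relative to the lengthscale. Short lengthscales, and schedules that jump or depend on the data, are not covered.

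## References

[1] I. Bogunovic and A. Krause. Misspecified Gaussian process bandit optimization. NeurIPS, 2021.

[2] N. Srinivas, A. Krause, S. Kakade, and M. Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. ICML, 2010.

[3] S. R. Chowdhury and A. Gopalan. On kernelized multi-armed bandits. ICML, 2017.

[4] R. Camilleri, J. Katz-Samuels, and K. Jamieson. High-dimensional experimental design and kernel bandits. ICML, 2021.

[5] D. Maran and C. Szepesvári. Sharper guarantees for misspecified kernelized bandit optimization. arXiv:2605.05967, 2026.

[6] F. Berkenkamp, A. Schoellig, and A. Krause. No-regret Bayesian optimization with unknown hyperparameters. JMLR, 2019.

[7] W. Wang and X. Zhang. On the suboptimality of GP-UCB under polynomial effective optimism. arXiv:2312.01386.

[8] E. Vazquez and J. Bect. Convergence properties of the expected improvement algorithm with fixed mean and covariance functions. J. Statist. Plann. Inference, 2010.

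[9] A. Bull. Convergence rates of efficient global optimization algorithms. JMLR, 2011.

[10] D. Yarotsky. Examples of inconsistency in optimization by expected improvement. J. Global Optim., 2013.

[11] A. Ghosh, S. R. Chowdhury, and A. Gopalan. Misspecified linear bandits. AAAI, 2017.

[12] T. Lattimore, C. Szepesvári, and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. ICML, 2020.

[13] R. Kleinberg. Nearly tight bounds for the continuum-armed bandit problem. NeurIPS, 2004.

[14] D. Janz, A. Akhavan, and A. Tsybakov. Maximum effective dimension and information gain. arXiv:2608.24450, 2026.

[15] Y. Abbasi-Yadkori. Online learning for linearly parametrized control problems. PhD thesis, University of Alberta, 2012.

[16] J. Whitehouse, Z. S. Wu, and A. Ramdas. On the sublinear regret of GP-UCB. NeurIPS, 2023.

# Supplementary Material

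## A Definitions and auxiliary results

**Normalization.** Put $\phi(x)=k(x,\cdot)/\sqrt\lambda$, $V_t=I+\sum_{i\le t}\phi(x_i)\otimes\phi(x_i)$ and $\|g\|_t^2=\langle g,V_t^{-1}g\rangle$. Except in the proof of Proposition 1, we write $\beta_t$ for $\sqrt\lambda\,\beta_{t+1}$. This only changes $K$, which we take to be at least one. Then $U_t(x)=\mu_t(x)+\beta_t\|\phi(x)\|_t$.

We first run the algorithm on $f_0=-F$, where $F=\epsilon v^\alpha$. The *depth* $v:\mathcal D\to[0,1]$ vanishes exactly on a set $P=\{p_j\}$ of one or two points. We assume
$$\beta_t\le Kt^b,\qquad \zeta:=(1-\alpha)/2-b>0.$$

Constants $c,C$ may depend on the kernel family, $\lambda,\sigma,\delta,K$, the exponents, the tolerance $\tau$ below, and a lower bound on $\epsilon$. They do not depend on time, on the starting time $t_0$ below, or on $h$ or $\ell$. The constants in $O(\tau)$ are absolute.

**Geometry.** Decompose
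$$\phi(x)=\sum_j\pi_j(x)\phi(p_j)+\psi(x),\qquad \psi(x)\perp\phi(P).$$
Let $s(x)=\|\psi(x)\|$ and $u(x)=\psi(x)/s(x)$. Each example has a scale $\varsigma\le1$, unit vectors $u_1,u_2$, probability vectors $a(x)$ on $P$, and parameters $\omega_0,\kappa,C_0$ with the following properties. The tolerance $\tau$ is sufficiently small in terms of $C_0$.

- **(G1)** For $x\notin P$, we have $|s(x)/(\varsigma v(x))-1|\le\tau$, $\ \|u(x)-u_j\|\le\tau$ for $j=1,2$, and $|\pi(x)-a(x)|\le Cs(x)$.
- **(G2)** For $x\notin P$, there is a convex combination $\bar u=c_1u_1+c_2u_2$ such that $\omega(x):=c_1c_2\|u_1-u_2\|^2$ satisfies $\omega(x)\ge\omega_0v(x)^\kappa$ and $\operatorname{dist}(u(x),\mathbb R\bar u)\le C_0\omega(x)$.
- **(G3)** For $j=1,2$ and $\rho\in(0,1]$, some $x$ has $v(x)=\rho$ and $\|u(x)-u_j\|\le\rho^\kappa$.

**The posterior.** Write $F_i,s_i,\psi_i$ for the values at $x_i$. With sums over $i\le t$, define
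$$R_t=\sum F_i,\qquad L_t=\sum s_i,\qquad G_t=\sum F_is_i,\qquad Q_t=\sum s_i^2,$$
$$Z_t=\sum\eta_i\psi_i,\qquad \xi_t=\sum F_i\psi_i-Z_t,\qquad A_t=\Big(I+\sum\psi_i\otimes\psi_i\Big)^{-1}.$$
Here $G_t$ measures how far the mean has been pushed down away from $P$, and $Q_t$ measures the information gained there. We have $(1-Q_t)I\preceq A_t\preceq I$, and we write $\langle g,g'\rangle_A=\langle g,Ag'\rangle$.

Let $m_t$ and $\Sigma_t$ be the posterior mean and covariance of the values on $P$, for the prior kernel $k/\lambda$ and unit noise. Let $K_P$ be their prior covariance. Given these values $f_P$, the posterior at $x$ has variance $\|\psi(x)\|_{A_t}^2$ and mean
$$\Big(\pi(x)-\sum_i\pi(x_i)\langle\psi_i,\psi(x)\rangle_{A_t}\Big)^{\!\top}f_P-\langle\xi_t,\psi(x)\rangle_{A_t}. \tag{6}$$
Taking the Schur complement gives
$$\Sigma_t^{-1}=K_P^{-1}+\sum\pi(x_i)\pi(x_i)^\top+O(L_t^2),\qquad m_t=\Sigma_t\Big(\sum\pi(x_i)y_i+O(L_t\|\xi_t\|)\Big). \tag{7}$$
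Replacing the coefficient of $f_P$ in (6) by $a=a(x)$, we obtain
$$U_t(x)=a^\top m_t-\langle\xi_t,\psi(x)\rangle_{A_t}+\beta_t\sqrt{a^\top\Sigma_ta+\|\psi(x)\|_{A_t}^2}+e_t(x), \tag{8}$$
where
$$|e_t(x)|\le\big(|m_t|+\beta_t\|\Sigma_t\|^{1/2}\big)\big(|\pi(x)-a(x)|+CL_ts(x)\big).$$

**Lemma 1 (noise).** *With probability at least $1-\delta/2$, the following hold for all $t$.*

- **(N1)** $\|Z_t\|\le\tau G_t/200+C\varsigma$.
- **(N2)** *If $Q_t\le1$, $0\le j\le t$ and $0<w\le1/2$, then* $\|Z_t-Z_j\|\le C(Q_t-Q_j)/w+Cw\ln(1/w)$.
- **(N3)** $|\sum_{i\le t}\eta_ig(x_i)|\le C\sqrt t\ln\ln(t+15)$ *for $g\in\{1,v,\pi_j\}$, and* $\sum_{i\le t}\eta_i^2\le Ct$.

*Proof.* We use the self-normalized inequality in Hilbert space [15, 16]. For predictable vectors $g_i$, with $S_t=\sum g_i\otimes g_i$ and $w>0$, it states that with probability at least $1-\delta'$, for all $t$,
$$\Big\|\sum\eta_ig_i\Big\|^2_{(w^2I+S_t)^{-1}}\le\sigma^2\big(2\ln(1/\delta')+\ln\det(I+S_t/w^2)\big).$$
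Bounding both $\|S_t\|$ and $w^2\ln\det(I+S_t/w^2)$ by $\operatorname{tr}S_t$ gives
$$\Big\|\sum\eta_ig_i\Big\|\le\sigma\big(\operatorname{tr}S_t/w+w+2w\ln(1/\delta')\big).$$

For (N1), take $w=C\varsigma$ and use $Q_t\le2\varsigma G_t/\epsilon$.

For (N2), consider each dyadic $w$ and each integer $0\le n\le w^{-2}$. Apply the bound from the first time that $Q$ reaches $nw^2$, with $\delta'=c\delta w^3$. Given $j$, take $n=\lfloor Q_j/w^2\rfloor$ and use the bound at both $j$ and $t$.

For the first part of (N3), take $w^2=2^n$ and $\delta'=c\delta/n^2$ for $n\ge1$. The second part follows from Ville's inequality and $\mathbb E\exp(\eta_i^2/(4\sigma^2))\le\sqrt2$. ∎

We work on this event from now on. In each example we will establish
$$Q_t\le\tau,\quad G_t\le100\beta_t,\quad \|Z_t\|\le\tau\beta_t,\quad L_t\le Ct^{\alpha/2}\beta_t,\quad |m_t|+\beta_t\|\Sigma_t\|^{1/2}\le C\beta_t/\sqrt t. \tag{H}$$
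The next lemma shows that (H) confines the queries and keeps $Q_t$ small, which will close an induction.

**Lemma 2 (confinement).** *Assume (G1)–(G3), and let $r$ satisfy*
$$r(1-\alpha)>1,\qquad rb(1+\kappa)\le\tfrac12,\qquad rb\kappa\le\zeta,\qquad r\kappa<2. \tag{9}$$
*Put $\beta_*=K\varsigma^{-2b}$ and $\Lambda=\varsigma\beta_*\omega_0^{-(1-\alpha)/\kappa}/\epsilon$. Suppose that (H) holds for $t_0\le t\le T$, and that either $\beta_{t_0}\le\beta_*$ or $G_{t_0}\ge5\beta_{t_0}$. If $t_0$ is sufficiently large and $\Lambda$ is sufficiently small, then*
$$Q_{T+1}\le Q_{t_0}+C\Lambda+4\varsigma^2.$$
*If (H) holds for all $t\ge t_0$, then also $v(x_t)\to0$ and $\max_xU_t(x)\to0$.*

*Proof.* Define
$$H_t(g)=\beta_t\|g\|_{A_t}-\langle\xi_t,g\rangle_{A_t},\qquad E_t=\max_{j=1,2}H_t(u_j),\qquad \Delta_t(x)=U_t(x)-\max_PU_t.$$
By (8) and (H), there is a constant $C_1$ such that, for $x\notin P$,
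$$-C_1\beta_t\big(t^{-1/2}+t^{-\zeta}s(x)\big)\le\Delta_t(x)-s(x)H_t(u(x))\le C_1\beta_tt^{-\zeta}s(x). \tag{10}$$

Let $\rho_t=\min\{1,(\beta_*/\beta_t)^r\}$ and $\chi_t=\beta_t\rho_t^\kappa$. If $\rho_t<1$, then $\varsigma^2t>1$ and $\rho_t\ge(\varsigma^2t)^{-rb}$. Hence (9) gives
$$\rho_t^\kappa\ge t^{-\zeta}\ \text{ for all }t,\qquad \varsigma\rho_t^{1+\kappa}\ge t^{-1/2}\ \text{ if }\rho_t<1. \tag{11}$$
Moreover, $\chi_t$ is a 1-Lipschitz function of $\beta_t$, and $\chi_t\ge\beta_t^{1-r\kappa}$.

**Convexity.** Let $\bar u$ be as in (G2), and write $A=A_t$. The Gram determinant of $u_1,u_2$ in the $A$-inner product is at least $(1-\tau)^2$ times the ordinary one. Therefore
$$c_1\|u_1\|_A+c_2\|u_2\|_A-\|\bar u\|_A\ge\tfrac12c_1c_2\big(\|u_1\|_A^2\|u_2\|_A^2-\langle u_1,u_2\rangle_A^2\big)\ge\omega(x)/3.$$
It follows that $H_t(\bar u)\le E_t-\beta_t\omega(x)/3$.

Write $u(x)=\varrho\bar u+g$, with $g\perp\bar u$ and $\varrho\in[1/2,2]$. By (G1) and (H), the gradient of $H_t$ at $u(x)$ is within $O(\tau)\beta_t$ of the line $\mathbb R\bar u$. Since $H_t$ is convex and positively homogeneous,
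$$H_t(u(x))\le\varrho H_t(\bar u)+O(\tau)C_0\beta_t\omega(x)\le2\max\{E_t,0\}-\beta_t\omega(x)/8. \tag{12}$$

**Depth of the next query.** Set $M=2(102+3C_1)$. Suppose first that $E_t\le2M\chi_t$. Since $\Delta_t(x_{t+1})\ge0$, (10)–(12) give $v(x_{t+1})\le C\omega_0^{-1/\kappa}\rho_t$. With $r'=r(1-\alpha)-1>0$, this implies
$$\beta_ts_{t+1}\le C\Lambda\min\big\{\beta_t/\beta_*,\,(\beta_*/\beta_t)^{r'}\big\}F_{t+1}. \tag{13}$$

Next, call $t$ *high* if $E_t>M\chi_t$. Since $E_t\le2\beta_t$, a high time has $\rho_t<1$. Take $x^\circ$ from (G3), at depth $\rho_t$, for the index attaining $E_t$. The function $H_t$ is $102\beta_t$-Lipschitz, so (10) and (11) give $\Delta_t(x^\circ)\ge s(x^\circ)E_t/2$. On the other hand, (10) and (12) give $\Delta_t(x)\le3E_ts(x)$ for every $x$.

Thus $v(x_{t+1})\ge c\rho_t$ at a high time. By (11) and regularity,
$$G_{t+1}-G_t\ge c\varsigma\rho_t^{1+\alpha}\ge ct^{-(1+\alpha)/2}\ge ct^\zeta(\beta_{t+1}-\beta_t). \tag{14}$$

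**Controlling $E_t$.** We prove $E_t\le2M\chi_t$ by induction. Under either initial condition, $t_0$ is not high. Let $t$ be high, and let $j<t$ be the last time that is not.

We have $A_t\preceq A_j$ and $\|A_t-A_j\|\le Q_t-Q_j$. Also $\langle\psi_i,u_l\rangle_{A_t}\ge s_i/2$ for $l=1,2$. Consequently,
$$E_t\le E_j+(\beta_t-\beta_j)-\tfrac12(G_t-G_j)+\|Z_t-Z_j\|+101\beta_j(Q_t-Q_j).$$
By (13) at earlier times, $\beta_j(Q_t-Q_j)\le C\Lambda(G_t-G_j)$. Apply (N2) with $w=1/\beta_j$. Because $r\kappa<2$, we have $C\beta_j^{-1}\ln\beta_j\le\chi_j/2$ for large $t_0$. For small $\Lambda$, we obtain
$$E_t\le(M+\tfrac12)\chi_j+(\beta_t-\beta_j)-\tfrac14(G_t-G_j).$$
Now $\beta_{j+1}-\beta_j\le Kj^{\zeta-1}\chi_j$ is negligible. The Lipschitz property of $\chi$ gives
$$E_t\le(M+1)\chi_t+(M+2)(\beta_t-\beta_{j+1})-\tfrac14(G_t-G_{j+1})\le(M+1)\chi_t.$$
The last step uses (14) at the high times $j+1,\dots,t-1$.

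**Summation.** We now have (13) throughout $[t_0,T]$. Group the times $t<T$ according to $2^n\le\beta_t/\beta_*<2^{n+1}$, $n\in\mathbb Z$. By (H), $G$ increases by at most $C2^n\beta_*$ in group $n$. By (13), $Q$ then increases by at most $C\Lambda\min\{2^n,2^{-r'n}\}$. Summing over $n$ and adding $s_{T+1}^2\le4\varsigma^2$ proves the first claim.

If (H) holds forever, (13) gives $\beta_ts_{t+1}\to0$. Both limits then follow from (G1), (10) and (H). ∎

**Lemma 3 (hiding a peak).** *Suppose that on $f_0$, with probability at least $1-\delta/2$, we have $v(x_t)\to0$ and $\max_xU_t(x)\to0$. Then adding a smooth interior bump gives an $f^*$ with $\max f^*=\|f^*\|_\infty=\epsilon$ on which, with probability at least $1-\delta$, the same limits hold and $R_T^*/T\to\epsilon$.*

*Proof.* For some $n$, with probability at least $1-3\delta/4$, both limits hold and at most $n$ queries have $v>1/2$. Place $\lceil4n/\delta\rceil$ disjoint balls in the interior of $\{v>1/2\}$. For one of these balls, the probability that this event occurs and the ball is visited is at most $\delta/4$.

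Take a smooth $\varphi$ supported in that ball, with $0\le\varphi\le1=\max\varphi$, and set $f^*=(1-\varphi)f_0+\epsilon\varphi$. With the same noise and tie-breaking, the two runs agree until the ball is visited. If it is never visited and the limits hold, then $f^*(x_t)\to0$. ∎

## B Proofs from Section 3.1

**Geometry.** Choose $1/(1-\alpha)<r<1/(2b)$. Then choose $\kappa\in(0,1)$ small enough for (9), with $\kappa<\nu-1$ in the Matérn case. Let $P=\{p\}$ and $a=1$, and let $v$ be the coordinate in (5).

The spectral density has a finite moment of order $2+2\kappa$, so $\phi$ is $C^{1,\kappa}$. Its two partial derivatives at $p$ have equal norms and are orthogonal to each other and to $\phi(p)$. Hence, for orthonormal $e_1,e_2$ and $\varsigma=ch$,
$$\psi(x)=\varsigma v\big(e_1+\vartheta(z/v)e_2+O((hv)^\kappa)\big),\qquad 1-\pi(x)=\frac{\lambda s(x)^2}{1+\pi(x)}.$$
Take $u_{1,2}=(e_1\pm\vartheta e_2)/\sqrt{1+\vartheta^2}$ and $c_{1,2}=(1\pm z/v)/2$. Then $\omega(x)\ge\vartheta^2v^\kappa/2$.

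For small $\vartheta$, and then small $h$, conditions (G1)–(G3) hold with $C_0=1$, $\omega_0=\vartheta^2/2$ and an absolute tolerance $\tau$. For (G3), use the two boundary arcs. We also require $16(1+\lambda)\varsigma^2\le\tau$.

Put $\Gamma_t=\beta_t\min\{1,\varsigma\sqrt t\}$.

**Lemma 4.** *Suppose that at a sufficiently large time $t_0$,*
$$\Gamma_{t_0}/100\le G_{t_0}\le100\Gamma_{t_0},\qquad R_{t_0}\le3\beta_{t_0}\sqrt{t_0},\qquad L_{t_0}\le2G_{t_0}/\epsilon,\qquad \epsilon\varsigma\le20\Gamma_{t_0}.$$
*Then (H) holds for $t\ge t_0$ as long as $Q_t\le\tau$.*

*Proof.* Let $d_t=\min\{\varsigma,t^{-1/2}\}$. We maintain two invariants: $\Gamma_t/100\le G_t\le100\Gamma_t$, and every nonzero $s_i$ with $t_0<i\le t$ is at least $d_t/400$.

The corresponding queries have $F_i\ge ct^{-\alpha/2}$. Hence
$$R_t\le R_{t_0}+400G_t/d_t\le C\beta_t\sqrt t,\qquad L_t\le Ct^{\alpha/2}G_t.$$
Since $\Gamma_t\ge\varsigma\beta_t$, (N1) gives $\|Z_t\|\le\tau\min\{G_t,\beta_t\}$. By (7) and (N3), $\Sigma_t^{-1}=(1+O(\tau))t$ and $|m_t|\le C\beta_t/\sqrt t$. Thus the invariants imply (H).

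They also give $\langle\xi_t,u(x)\rangle_{A_t}=(1+O(\tau))G_t$ and $|e_t(x)|\le Ct^{-\zeta}G_ts(x)$. So (8) yields, for $s=s(x)>0$,
$$\tfrac13\beta_t\min\{1,s\sqrt t\}-2G_t\le\frac{U_t(x)-U_t(p)}{s}\le2\beta_t\min\{1,s\sqrt t\}-\tfrac12G_t. \tag{15}$$

If $x_{t+1}\ne p$, the right side is nonnegative at $x_{t+1}$. This gives $s_{t+1}\ge d_t/400$ and $G_{t+1}\le5\Gamma_t+2\epsilon\varsigma\le100\Gamma_{t+1}$.

It remains to preserve the lower bound on $G$. This is immediate if $G_t>\Gamma_t/50$. Otherwise, (15) gives $U_t(q)-U_t(p)\ge\varsigma\Gamma_t/4$, while $U_t(x)-U_t(p)\le3\Gamma_ts(x)$ for all $x$. Thus $s_{t+1}\ge\varsigma/12$, and $G$ increases by at least $c\varsigma$. For large $t_0$, this exceeds $\Gamma_{t+1}-\Gamma_t\le C\varsigma\beta_t/\sqrt t$. ∎

**Proof of Theorem 1.** We show that the hypotheses of Lemma 4 are reached. We choose a large time $t_1$, then $\vartheta$, then $t_0$, and finally $h$.

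Write $\tilde x=x/h$. We have
$$\lambda\nabla U_t(x)=-\sum_{i\le t}\Big(\beta_t\frac{\langle\phi(x_i),\phi(x)\rangle_t}{\|\phi(x)\|_t}-y_i+\mu_t(x_i)\Big)\nabla k(x_i,x).$$
Let $h\to0$ with $t\le t_0$. The observations are bounded by (N3). Uniformly, the coefficient in parentheses differs by $o(1)$ from
$$w_i=\frac{\beta_t}{\sqrt{t+\lambda}}-y_i+\frac{\sum_{l\le t}y_l}{t+\lambda}.$$
Put $W=\sum w_i$ and $\bar x=\sum w_i\tilde x_i/W$. By (N3), $W/(\beta_t\sqrt t)\to1$ as $t\to\infty$, so $W\ge1$ for $t\ge t_1$. Up to an additive constant, $\varsigma^{-2}U_t$ therefore differs from $\frac W2|\tilde x-\bar x|^2$ by a function whose gradient in $\tilde x$ vanishes uniformly as $h\to0$.

Suppose that all queries in $(t_1,t]$ are tips. Then the second coordinate of $\bar x$ is at most $C\vartheta$ in absolute value. Since $|z|\le v(1-v)$, for small $\vartheta$ we get
$$|\tilde x-\bar x|^2\le(1-v)|\tilde p-\bar x|^2+v|\tilde q-\bar x|^2-\tfrac12v(1-v).$$
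The perturbation changes this comparison by $o(1)v(1-v)$. For small $h$, the next query is therefore also a tip.

Let $n$ count the queries at $q$. By (N3), as $t\to\infty$ the first coordinate of $\bar x$ is
$$(1+o(1))\frac nt\Big(1+\frac{\epsilon(t-n)}{\beta_t\sqrt t}\Big)+o(1).$$
If $\epsilon n\le\beta_t\sqrt t/3$, this is at most $1/3+o(1)$, and $q$ is selected. If $\epsilon n\ge\frac32\beta_t\sqrt t$, it is at least $0.6-o(1)$, and $p$ is selected. The increments of $\beta_t\sqrt t$ tend to zero, so at a sufficiently large $t_0$,
$$\tfrac14\beta_{t_0}\sqrt{t_0}\le\epsilon n\le2\beta_{t_0}\sqrt{t_0}.$$

For small $h$, we have $\Gamma_{t_0}=\varsigma\beta_{t_0}\sqrt{t_0}$, and all hypotheses of Lemma 4 follow. Also $\beta_{t_0}\le\beta_*$, and both $Q_{t_0}$ and $\Lambda$ tend to zero with $h$. Lemmas 2 and 4 then give (H) for all $t\ge t_0$ by induction. Lemmas 2 and 3 complete the proof. ∎

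## C Proofs from Section 3.2

**Proof of Proposition 1.** Take $f^*=\epsilon'k(\cdot,p)$ with a small fixed $\epsilon'>0$, and write $\bar\sigma_t=\max_x\sigma_t(x)$. Consider times $T\le t<2T$, where in case 1 we take $T$ with $\beta_T\ge T^b$.

By (3) and (4), almost surely $|\mu_t-f^*|\le\beta_{t+1}\sigma_t/2$ for all large such $T$. If $\beta_T\bar\sigma_{2T}\ge8\epsilon'$, rule (1) then forces $\sigma_t(x_{t+1})\ge\bar\sigma_t/4$. Hence
$$T\bar\sigma_{2T}^2\le16\sum_{t=T}^{2T-1}\sigma_t^2(x_{t+1}). \tag{16}$$
We also use the standard facts
$$\sum_{t<T}\sigma_t^2(x_{t+1})\le C\gamma_T,\qquad \sigma_t(x)=\sup\Big\{g(x):\|g\|_k^2+\lambda^{-1}\sum_{i\le t}g(x_i)^2\le1\Big\}.$$

*Case 1.* Fix a closed disk in the interior of $\mathcal D$, and suppose it contains at most $\theta T$ of the first $2T$ queries. It supports $c\varrho^{-2}$ disjoint smooth bumps of height one and radius $\varrho=(\theta T)^{-1/(2\nu+2)}$. The RKHS is the Sobolev space $H^{\nu+1}$, so each bump has squared norm at most $C\varrho^{-2\nu}$. One of them contains at most $C\theta T\varrho^2=C\varrho^{-2\nu}$ queries. Therefore
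$$\bar\sigma_{2T}^2\ge c(\theta T)^{-\nu/(\nu+1)}.$$
In particular, (16) applies for large $T$. With (3), it gives $\theta^{-\nu/(\nu+1)}\le C$, which is false for small $\theta$. A constant fraction of the queries therefore falls in the disk, where the gap is bounded below.

*Case 2.* Since $\bar\sigma_t^2\ge\lambda/(t+\lambda)$, (16) holds for all large $T$ if $\epsilon'$ is small. Put $n=\lfloor\ln T/(8\ln\ln T)\rfloor$. Summing (16) over dyadic $T$ and using (3) shows that $\bar\sigma_{2T}^2\le Cn^2/T$ infinitely often.

Consider the space of functions $g(x)=k(x,p)v(x)^n\mathsf p(x)$, where $\mathsf p$ is a polynomial of degree at most $n$. Its dimension is $N\ge n^2/2$. Since $\mathcal D$ contains a disk on which $v$ is bounded below, the coefficients of $\mathsf p$ are at most $C^n\|g\|_\infty$. For a multi-index $\iota$, we have $\|k(x,p)x^\iota\|_k^2=\iota!$. Consequently, for large $T$ and a small fixed $v_0$,
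$$\|g\|_k\le(Cn)^n\|g\|_\infty\le T^{1/4}\|g\|_\infty,\qquad |g|\le2^{-n}\|g\|_\infty\ \text{ on }\{v\le v_0\}.$$

Choose a basis $g_1,\dots,g_N$ that is orthonormal for $\|g\|_k^2+\lambda^{-1}\sum_{i\le2T}g(x_i)^2$. Then $\sum_lg_l(x)^2\le\bar\sigma_{2T}^2$ for every $x$. Summing the normalizations gives
$$N\le C\frac{n^2}{T}\Big(N\sqrt T+NT4^{-n}+\#\{i\le2T:v(x_i)>v_0\}\Big).$$
The first two terms contribute $o(N)$, so at least $cT$ queries have $v>v_0$. ∎

**Proof of Theorem 2.** Since $\alpha<1/(\nu+1)$, we can fix $b$ with $\nu/(2\nu+2)<b<(1-\alpha)/2$. Fix a domain satisfying the geometric requirements of Appendix B. These do not involve the schedule.

If $\sup_t\beta_t/t^b=\infty$, apply Proposition 1. Otherwise, $\beta_t\le Kt^b$ for some $K$, and we take the amplitude $\epsilon$ large. Put $G=\epsilon s(q)$, and let $t_0$ be the first time with $\beta_t\ge G/10$. Then $t_0\to\infty$ as $\epsilon\to\infty$.

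We claim that $x_2=\dots=x_{t_0}=p$. Since $y_1<0$, the function $U_1$ is strictly decreasing in $k(q,x)$. As $p$ is the unique farthest point from $q$, we get $x_2=p$.

For $2\le t<t_0$, assume the claim up to time $t$. By (7) and (N3),
$$|m_t|\le(1+O(\tau))\frac{\epsilon}{t+\lambda}+C.$$
Since $(1+\lambda/2)/(t+\lambda)\le1/2$, (6) gives, for large $\epsilon$,
$$\mu_t(x)-\mu_t(p)\le-0.9Gs(x)+(1+O(\tau))(1+\lambda/2)|m_t|s(q)s(x)\le-0.3Gs(x).$$
The difference of the bonuses is at most $\beta_t\|\phi(x)-\phi(p)\|\le\sqrt2\beta_ts(x)\le0.15Gs(x)$. Thus $x_{t+1}=p$, which proves the claim.

For large $\epsilon$, we have $\Gamma_{t_0}=\beta_{t_0}$ and $5\beta_{t_0}\le G_{t_0}\le10\beta_{t_0}$. Moreover, $R_{t_0}=\epsilon$, $L_{t_0}=G/\epsilon$ and $Q_{t_0}\le4\varsigma^2$. So Lemma 4 applies. Since $\Lambda\to0$ as $\epsilon\to\infty$, Lemmas 2–4 finish the proof as before. ∎

## D Proofs from Section 3.3

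**Proof of Theorem 3.** Take $\alpha=1/3$, $b=1/8$, $\kappa=1$ and $r=8/5$. These satisfy (9), with $\zeta=5/24$. In this proof, $o(1)$ refers to $\ell\to\infty$ and is uniform in $x$ and in the times considered.

**Geometry.** Let $p_1=-1$, $p_2=1$, $a_{1,2}=(1\mp x)/2$ and $v=1-x^2=4a_1a_2$. Put $h=1/\ell$ and write $\phi(x)=\Phi(hx)$. The spectral density is positive and has a finite eighth moment. Hence $\Phi$ is $C^4$, and $\Phi(0),\dots,\Phi'''(0)$ are linearly independent.

Newton's formula, with brackets denoting divided differences, gives
$$\phi(x)=a_1\phi(p_1)+a_2\phi(p_2)-h^2v\,\Phi[-h,h,hx].$$
Project the last term onto the orthogonal vectors $\Phi(h)\pm\Phi(-h)$. Since $\Phi'(0)\perp\Phi''(0)$, this gives $|\pi-a|\le Ch^2v$.

Next, $\psi(x)=h^2v\,\Xi(hx)$, where $\Xi(z)$ is the component of $-\Phi[-h,h,z]$ orthogonal to $\Phi(\pm h)$. On $[-h,h]$, the functions $\Xi$ and $\Xi'$ converge uniformly to two linearly independent vectors, and $\Xi''$ is bounded. Therefore
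$$\Xi(hx)=a_1\Xi(-h)+a_2\Xi(h)+O(h^2v).$$

The vectors $\Xi(\mp h)$ have equal norms by symmetry. Let $u_{1,2}$ be their normalizations, and take $c_j=a_j$ and $\varsigma=h^2\|\Xi(0)\|$. Then $\|u_1-u_2\|\asymp h$. So (G1)–(G3) hold with a constant $C_0$, with tolerance $o(1)$ in (G1), and with $\omega_0\asymp\varsigma\asymp\ell^{-2}$. In particular, $\Lambda\asymp\varsigma^{1/12}\to0$.

**Initial rounds.** Let $t_0=\lceil\ell^2\ln\ln\ell\rceil$. We show that $U_t$ is strictly convex for $t_1\le t\le t_0$, where $t_1$ is a constant.

The ridge estimate has norm at most $\|Y_t\|\le C\sqrt t$. We have $\|\phi''\|\le C\ell^{-2}$. Comparing $\phi(x)$ with the average queried feature gives $\|\phi(x)\|_t\le t^{-1/2}+C/\ell$. Testing against $\phi'(x)$, which is orthogonal to $\phi(x)$, gives
$$\min_{z\in\mathbb R}\|\phi'(x)-z\phi(x)\|_t^2\ge\frac{\|\phi'\|^4}{\langle\phi',V_t\phi'\rangle}\ge\frac{c}{\ell^2+t}.$$
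Differentiating $U_t$ twice now yields
$$\ell^2U_t''\ge\frac{c\beta_t\sqrt t}{(1+t/\ell^2)^{3/2}}-C\sqrt t-C\beta_t.$$
Since $\beta_t\ge c\sqrt{\ln t}$, this is positive on $[t_1,t_0]$ for large $t_1$ and $\ell$. So at most $t_1$ of the first $t_0$ queries are interior.

Let $N_j$ count the queries at $p_j$. Suppose that $N_2\ge0.6t_0$ at some time $t\le t_0$. By (7), (N3) and $\|K_P^{-1}\|\le C\ell^2$,
$$\Sigma_{t,22}\le\frac1{0.6t_0},\qquad \Sigma_{t,11}\ge\frac1{(0.4+o(1))t_0},\qquad |m_t|\le\frac{C(\ln\ln\ell)^2}{\sqrt{t_0}}=o\Big(\frac{\beta_t}{\sqrt{t_0}}\Big).$$
Hence $p_2$ is not selected. By symmetry, both counts are at least $0.39t_0$ at time $t_0$.

**Invariants.** Interior queries bias the estimates at the endpoints. We must show that this never causes an endpoint to be abandoned. Define
$$\mathsf q(\theta)=\min\Big\{2.1,\frac{(1-\theta^2)_+}{2\theta}\Big\},\qquad \Psi(\theta)=0.001(1+\theta)+\int_0^\theta\mathsf q.$$
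With $\theta_*=\sqrt{5.41}-2.1$, we have $\int_0^1\mathsf q=\frac14(1-\theta_*^2)+\frac12\ln(1/\theta_*)<0.982$. Thus $\Psi$ is concave, increasing, and below $0.985$ on $[0,2]$.

Put $R_t^{(j)}=\sum_{i\le t}F_ia_j(x_i)$. For $t\ge t_0$, and as long as $Q_t\le1/\ln\ell$, we maintain:

1. $10^{-5}\le N_1/N_2\le10^5$.
2. $G_t\le2\beta_t$.
3. $R_t^{(j)}/\sqrt{N_j}\le\beta_t\Psi(G_t/\beta_t)$ for $j=1,2$.
4. Every interior query in $(t_0,t]$ has $s_i\ge1/(5\sqrt t)$.

These hold at $t_0$. They imply $R_t\le2\beta_t\sqrt t$, and $F_i\ge ct^{-\alpha/2}$ for interior queries after $t_0$. Hence there are at most $Ct^{1-\zeta}$ interior queries, and $L_t\le Ct^{\alpha/2}\beta_t$. By (N2), $\|Z_t\|\le C$. Equation (7) gives
$$\Sigma_t^{-1}=\operatorname{diag}(N_1,N_2)+o(t),\qquad m_{t,j}=-R_t^{(j)}/N_j+o(\beta_t/\sqrt t).$$
Thus the invariants imply (H).

**Location of an interior query.** Put $\theta_0=G_t/\beta_t$ and $\theta_j=-m_{t,j}/(\beta_t\Sigma_{t,jj}^{1/2})$. Then $-o(1)\le\theta_j\le\Psi(\theta_0)+o(1)$ for $j=1,2$. Let $\varrho=o(1)$ be the posterior correlation of the endpoints. For interior $x$, define
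$$z_j=a_j\Sigma_{t,jj}^{1/2}/s(x),\qquad S=\sqrt{z_1^2+z_2^2+2\varrho z_1z_2+1}.$$
By (8),
$$U_t(x)=\beta_ts(x)\big(S-\theta_1z_1-\theta_2z_2-\theta_0+o(1)\big),\qquad a_jU_t(p_j)=\beta_ts(x)(1-\theta_j)z_j. \tag{17}$$
If $x$ is selected, then $U_t(x)\ge a_1U_t(p_1)+a_2U_t(p_2)$, and so
$$S\ge z_1+z_2+\theta_0-o(1). \tag{18}$$

We claim that $z_1,z_2\le2.1$. Suppose instead that $z_1\ge z_2$ and $z_1>2.1$. Squaring (18) gives $z_2+\theta_0\le1/(2z_1)+o(1)<0.239$. It follows that
$$S-z_1\le\sqrt{2.1^2+0.239^2+1}-2.1+o(1)<0.239.$$
By (17), $U_t(x)\le a_1U_t(p_1)+\beta_ts(x)(0.24-\theta_0)$. Since $U_t(p_1)\le U_t(x)$ and $s(x)/a_2\le(4+o(1))\varsigma$, we obtain
$$U_t(x)\le\beta_t\varsigma(0.97-4\theta_0).$$

On the other hand, $\theta_0<0.24$ and $|\theta_j|\le0.002+2.1\theta_0$ imply $\theta_1^2+\theta_2^2\le0.003+3\theta_0$. Applying Cauchy–Schwarz in (17) at the midpoint gives
$$U_t(0)\ge\beta_ts(0)\Big(\sqrt{1-\theta_1^2-\theta_2^2}-\theta_0-o(1)\Big)\ge\beta_t\varsigma(0.99-4\theta_0).$$
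This contradicts the selection of $x$ and proves the claim.

Since $S\le\sqrt{z_1^2+1}+z_2$, and symmetrically, (18) also gives $\theta_0\le\sqrt{z_j^2+1}-z_j+o(1)$. Together with the claim, every selected interior point therefore satisfies
$$\theta_0\le1+o(1),\qquad z_j\le\mathsf q(\theta_0)+o(1). \tag{19}$$

**Preserving the invariants.** Invariant 2 follows from (19). Invariant 4 follows from $z_j\le2.1$ and $\max_ja_j\ge1/2$.

For invariant 3, an interior query increases the left side by
$$\frac{F_{t+1}a_j}{\sqrt{N_j}}\le\big(\mathsf q(\theta_0)+o(1)\big)(G_{t+1}-G_t).$$
It increases $\beta_t\Psi(G/\beta_t)$ by $\big(\mathsf q(\theta_0)+0.001-o(1)\big)(G_{t+1}-G_t)$, which is larger. An endpoint query cannot increase the left side. Finally, $\beta\Psi(G/\beta)$ is nondecreasing in $\beta$, because $\Psi$ is concave and $\Psi(0)\ge0$.

For invariant 1, suppose that $N_2\ge5\cdot10^4N_1$. Then
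$$U_t(p_1)\ge0.01\beta_t\Sigma_{t,11}^{1/2}>1.1\beta_t\Sigma_{t,22}^{1/2}\ge U_t(p_2),$$
so $p_2$ is not selected. The other case is symmetric.

**Regret.** We have shown that (H) holds for $t\ge t_0$ as long as $Q_t\le1/\ln\ell$. Since $t_0\le\varsigma^{-2}$, we have $\beta_{t_0}\le\beta_*$. Lemma 2 therefore gives
$$Q_{t+1}\le C\varsigma^2+C\varsigma^{1/12}\le1/\ln\ell.$$
By induction, (H) holds for all $t\ge t_0$. Lemmas 2 and 3 now give $|x_t|\to1$ and $R_T^*/T\to\epsilon$ with probability at least $1-\delta$. ∎
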